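# Limits of Fractional Probability Weighting when Outcome and Covariate Are Both Selectively Missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breunig and Haan (2021) report that a regression function with a selectively missing covariate can be estimated at the complete-data rate. They extend their weighting formula to selectively missing outcomes, leaving identification of the weight as a hypothesis. We study how far the rate extends. We keep their exclusion restriction and their condition that outcome and covariate are independent given the instrument, and we let both variables be missing together with probability bounded away from zero. Identification then reduces to a multiplicative equation. We solve it when the instrument and the covariate are scalar and jointly normal, and the outcome has a logit, probit or Gaussian linear first stage. The regression function is identified in all three designs, but the attainable precision differs sharply. Among confidence bands that are honest over a nonparametric model of smoothness $\alpha\ge1$, the optimal width at the logit design is $n^{-\alpha/(2\alpha+1)}$, up to a logarithmic factor. At the probit design it is $n^{-\min\{\alpha/(2\alpha+1),\,\kappa\}+o(1)}$. The explicit exponent $\kappa$ passes through infinitely many regimes and tends to zero as the instrument becomes *stronger* for the covariate. At the linear design the optimal width is of exact order $\log\log n/\sqrt{\log n}$. The lower bounds hold even if the data are in fact missing completely at random.

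*Keywords:* selective nonresponse, instrumental variables, lower bounds, honest confidence bands, irregular identification.

## 1 Introduction

Respondents who skip one sensitive survey question often skip another. A researcher who relates health to income may then lack the outcome $Y^*$, the covariate $X^*$, or both, for reasons that depend on both. A register variable $W$ may still be available for everyone. This paper asks how precisely $g(x)=\mathbb E[Y^*|X^*=x]$ can be learned in that situation.

Breunig and Haan (2021), henceforth BH, treat an always observed outcome. They represent $g$ through a fractional probability weight (FPW) and report that their estimator converges as fast as it would with complete data. Their Appendix C gives a corresponding representation when the outcome can be missing too. It does not say when the weight is identified or at what rate $g$ can be estimated.

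We address both questions under BH's exclusion restriction and the conditional independence of $Y^*$ and $X^*$ given $W$ that they use in their Proposition 2.1. We show that observationally equivalent laws differ by a factor $a(y)b(x)$ with
$$\mathbb E[a(Y^*)|W]\;\mathbb E[b(X^*)|W]=1. \tag{1.1}$$
The factor $b$ cancels from the FPW, as in BH, but $a$ does not. Precision depends on how well $b$ can compensate for a nonconstant $a$.

We analyze designs in which $W\sim\mathcal N(0,1)$, $X^*|W\sim\mathcal N(\gamma W,1)$, and $Y^*$ depends on the index $\beta_0+\beta W$, with $\beta,\gamma>0$. Selection is smooth, and the probabilities that both variables are reported and that both are missing are bounded away from zero. We measure precision by the width, at such a design, of confidence bands that are valid over an $\alpha$-smooth nonparametric model. The results are as follows.

| First stage of $Y^*$ | Optimal width | Gap between our bounds |
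|---|---|---|
| Logit | $n^{-\alpha/(2\alpha+1)}$ | a power of $\log n$ |
| Probit | $n^{-\min\{\alpha/(2\alpha+1),\,\kappa\}}$ | $n^{o(1)}$ |
| Gaussian linear | $\log\log n/\sqrt{\log n}$ | a constant |

The exponent $\kappa$ is given in (3.1). It is below $1/4$ whenever $\gamma\ge\beta$, so the complete-data rate is then lost. The band that attains these widths does not use the link, the coefficients or normality.

The probit exponent has a simple origin. Let $m(w)=\mathbb E[Y^*|W=w]$ and $a(y)=1+ty$. Equation (1.1) asks $\mathbb E[b(X^*)|W]$ to equal $1-tm+t^2m^2-\cdots$. The power $m^l$ is about as smooth as a conditional expectation given a Gaussian first stage with slope $\sqrt l\,\beta$. The covariate can therefore absorb the terms with $l\beta^2\le\gamma^2$. Later terms are harder to absorb but also smaller, and $\kappa$ records the most informative one.

Several strands of work are related. Instruments excluded from selection are used by D'Haultfœuille (2010) and Breunig, Mammen and Simoni (2018). Li, Miao and Tchetgen Tchetgen (2023) identify mean functionals without completeness. Guo, Zhao and Nabi (2023) and Zuo and Yang (2026) allow several variables to be missing under other restrictions on selection. Bücker (2026) studies the cost of a weak instrument of this kind, whereas our instrument has fixed strength. Closest to our identification argument are Evans and Didelez (2015), who use conditional independence constraints to undo selection in discrete models. Lower bounds for linear instrumental equations are given by Chen and Reiss (2011). We are not aware of earlier rates, upper or lower, for the present model.

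Rates $n^{-1/(2l)}$ caused by vanishing derivatives appear in the parametric theory of Rotnitzky, Cox, Bottai and Robins (2000). In our problem all orders $l$ compete, each with its own degree of ill-posedness. A special role of the logit link is familiar from panel data (Chamberlain, 2010). In the linear design, (1.1) is a form of Cramér's problem of decomposing the normal law. Logarithmic stability in that problem goes back to Sapogov; see Linnik and Ostrovskii (1977). Those results concern the distance of a factor from the normal family, whereas we must bound the shift in its location under a bounded tilt. The reduction of confidence statements to a modulus of continuity follows Donoho (1988) and Low (1997).

Section 2 treats identification. Section 3 states the lower and upper bounds, Section 4 evaluates the probit exponent, and Section 5 concludes. Appendix A contains the proofs and Appendix B three technical lemmas.

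## 2 Nonparametric Identification

Subsection 2.1 introduces the assumptions and the three designs. Subsection 2.2 derives (1.1) and solves it.

### 2.1 Setup and Assumptions

The variables $X^*$ and $W$ are real, and $Y^*$ takes values in $\mathcal Y=\{0,1\}$ or $\mathcal Y=\mathbb R$. Let $D^Y$ and $D^X$ be response indicators and $D=D^YD^X$. We observe $n$ independent copies of
$$O=(D^Y,\,D^X,\,D^YY^*,\,D^XX^*,\,W).$$
A law $P$ always refers to $(Y^*,X^*,W,D^Y,D^X)$, and $g_P$ is its regression function. Quantities under a law $P_0$ carry the subscript $0$. We write $\chi^2(P,P_0)$ for the chi-square divergence between the two laws of $O$.

**Assumption 1 (Exclusion and positivity).** $P(D=1|Y^*,X^*,W)=\varphi(Y^*,X^*)$ for a function $\varphi$ that is bounded away from zero.

**Assumption 2 (Conditional independence).** $Y^*$ and $X^*$ are independent given $W$.

Assumption 1 combines BH's restriction (C.1) with positivity. Assumption 2 is substantive: the instrument must account for all dependence between outcome and covariate. BH's representation of $g$ is
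$$g(x)=\mathbb E\big[D^YY^*\omega(Y^*,x)\,\big|\,D^X=1,X^*=x\big],\qquad \omega(y,x)=\frac{P(D^X=1|X^*=x)}{\varphi(y,x)}.$$

Let $\Lambda$ and $\Phi$ be the logistic and standard normal distribution functions. We call $P_0$ a **Gaussian design** if it satisfies Assumptions 1 and 2 and the following three conditions, for some $\beta,\gamma,q>0$ and $\beta_0\in\mathbb R$.

1. $W\sim\mathcal N(0,1)$ and $X^*|W\sim\mathcal N(\gamma W,1)$.
2. Given $W$, the outcome is Bernoulli with mean $\Lambda(\beta_0+\beta W)$ (*logit*), Bernoulli with mean $\Phi(\beta_0+\beta W)$ (*probit*), or $\mathcal N(\beta_0+\beta W,1)$ (*linear*).
3. Both variables can be missing together:
$$P_0(D^Y=D^X=0\,|\,Y^*,X^*,W)\ge q. \tag{2.1}$$

Up to monotone transformations, the law of $(X^*,W)$ is the one in BH's simulations. Both of their applications have binary outcomes.

### 2.2 Identification via a Multiplicative Equation

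For functions $a,b>0$ that are bounded away from zero and infinity, put
$$A(w)=\mathbb E_0[a(Y^*)|W=w],\quad B(w)=\mathbb E_0[b(X^*)|W=w],\quad g_a(x)=\frac{\mathbb E_0[Y^*a(Y^*)|X^*=x]}{\mathbb E_0[a(Y^*)|X^*=x]}.$$
Let $Z=\mathbb E_0[A(W)B(W)]$ and $h(y,x)=a(y)b(x)/Z$. We define a tilted law $P_{a,b}$ as follows. The triple $(Y^*,X^*,W)$ has density $h$ relative to $P_0$. The conditional probabilities of the three response patterns other than $(0,0)$ are divided by $h$, and the pattern $(0,0)$ receives the remaining probability.

**Lemma 2.1.** *Let $P_0$ satisfy Assumptions 1 and 2 and (2.1), and let $h\ge1-q$. Then $P_{a,b}$ satisfies Assumptions 1 and 2, with selection probability $\varphi_0/h$ and regression function $g_a$. Its law of $O$ depends on $(a,b)$ only through $AB$, and*
$$\chi^2(P_{a,b},P_0)\le q^{-1}\,\mathbb E_0\big[(A(W)B(W)/Z-1)^2\big].$$

Thus solutions of (1.1) with $ab\ge1-q$ are invisible in the data. The next result shows that there is no other source of ambiguity about $g$.

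**Theorem 2.2.** *Let $P$ and $P_0$ satisfy Assumptions 1 and 2 and induce the same law of $O$. Suppose that under $P_0$ the law of $(Y^*,X^*,W)$ is equivalent to the product of its marginals. Then there are $a,b>0$, bounded away from zero and infinity, such that almost surely*
$$AB=1,\qquad g_P=g_a,\qquad \omega_P(y,x)=\omega_0(y,x)\,\frac{a(y)}{\mathbb E_0[a(Y^*)|X^*=x]}.$$

**Corollary 2.3.** *At every Gaussian design, $\omega$ and $g$ are identified among all laws that satisfy Assumptions 1 and 2.*

The corollary needs no completeness condition. The following example shows that it can also be fragile.

**Example 2.1.** Consider a probit design with $\beta<\gamma$. For suitable constants, the function $u(x)=\Phi(c+c'x)$ satisfies $\mathbb E_0[Y^*-u(X^*)|W]=0$. So $W$ is not complete for $(Y^*,X^*)$. For small $t>0$, the laws $P_{1+ty,\,1}$ and $P_{1,\,1+tu}$ have the same product $AB$, and hence the same law of $O$. Their regression functions differ. Laws at which $g$ is not identified therefore come arbitrarily close to $P_0$.

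In this example no estimator is uniformly consistent on a fixed neighborhood of $P_0$. This is why we study precision at a given design while requiring validity over the whole model.

## 3 Lower Bounds and Their Attainment

Subsection 3.1 defines the model and the probit exponent. Subsection 3.2 gives the lower bounds, and Subsection 3.3 constructs a band that attains them.

### 3.1 The Model

Fix $\mathcal Y$, a smoothness index $\alpha\ge1$ and a nondegenerate compact interval $\mathcal C$. Let $\|\cdot\|_\alpha$ be the Hölder norm used by BH. It bounds the derivatives up to the largest integer $\underline\alpha<\alpha$ and the Hölder constant of order $\alpha-\underline\alpha$ of the highest ones. For binary outcomes, derivatives in $y$ are omitted and bounds are required for both values of $y$.

**Assumption 3.**

(i) $\|1/\varphi\|_\alpha\le M$ on $\mathcal Y\times\mathbb R$.

(ii) $\mathbb E[(Y^*)^2]\le M$, and $Y^*$ given $W=w$ has a positive density or mass function $p(y|w)$ with $|\nabla\log p(y|w)|\le M(1+|y|+|w|)$.

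(iii) The support of $X^*$ contains $\mathcal C$, and $\|g\|_\alpha\le M$ on $\mathcal C$.

Let $\mathcal P=\mathcal P(\alpha,M)$ be the set of laws that satisfy Assumptions 1–3. No parametric form is imposed, and $(X^*,W)$ need not have a density. A Gaussian design with $\|1/\varphi_0\|_\alpha<\infty$ belongs to $\mathcal P(\alpha,M/2)$ for all large $M$.

Put $s=\sqrt{1+2\gamma^2}$ and $\lambda_l=\max(l\beta^2,\gamma^2)$ for integers $l\ge0$. Define
$$\sigma_l=\Big(\frac{1+2\lambda_l-s}{1+2\lambda_l+s}\Big)^{1/2},\qquad \kappa=\max_{l\ge1}\ \frac1{2l}\Big(1-\frac{\log\sigma_l}{\log\sigma_0}\Big). \tag{3.1}$$
Note that $\sigma_0^2=(s-1)/(s+1)$, $\sigma_0\le\sigma_l<1$ and $0<\kappa<1/2$.

### 3.2 Lower Bounds

**Theorem 3.1.** *Let $P_0\in\mathcal P(\alpha,M/2)$ be a Gaussian design, $x_0\in\mathcal C$ and $\delta\in(0,1)$. Set*
$$r_n=\begin{cases}n^{-\alpha/(2\alpha+1)}&\text{(logit)},\\ n^{-\alpha/(2\alpha+1)}+n^{-\kappa-\delta}&\text{(probit)},\\ \log\log n/\sqrt{\log n}&\text{(linear)}.\end{cases}$$
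*There are $c>0$ and laws $P_n\in\mathcal P$ such that, for all large $n$,*
$$n\,\chi^2(P_n,P_0)\le\delta^2,\qquad |g_{P_n}(x_0)-g_0(x_0)|\ge c\,r_n.$$
*Consequently, for all large $n$:*

*(a) Every estimator of $g(x_0)$ errs by at least $cr_n/2$ with probability at least $(1-\delta)/2$ under $P_0$ or under $P_n$.*

*(b) Every confidence interval for $g(x_0)$ with coverage at least $0.95$ throughout $\mathcal P$ has length at least $cr_n$ with $P_0$-probability at least $0.9-\delta$.*

**Remark 3.1.** The response probabilities under $P_0$ may be constant. In every construction, $\varphi_n/\varphi_0$ is a function of $y$ times a function of $x$. So if $\varphi_0$ is multiplicatively separable, as in BH's condition (2.1), the bounds remain valid when separability is known. In the linear case and for the term $n^{-\kappa-\delta}$, the separation holds simultaneously at all $x\in\mathcal C$. These two bounds therefore also apply in $L^2(\mathcal C)$.

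### 3.3 Uniform Confidence Bands

Let $\mathcal R$ consist of the observable events $\{W\in J\}$ and $\{D=1,Y^*\in H,X^*\in I,W\in J\}$, where $H,I,J$ are arbitrary intervals. Define
$$d(P,P')=\sup_{R\in\mathcal R}\big|\sqrt{P(R)}-\sqrt{P'(R)}\big|.$$
Let $\mathbb P_n$ be the empirical law and $\varepsilon_n=\sqrt{40\log(2n)/n}$. For $x\in\mathcal C$, let $\widehat C_n(x)$ be the smallest closed interval containing
$$\{g_P(x):\ P\in\mathcal P,\ d(P,\mathbb P_n)\le\varepsilon_n\}.$$
The band depends only on the data and on $(\mathcal Y,\alpha,M,\mathcal C)$. It serves to establish attainability, and we make no claim about its computation. Its width is controlled by the following stability result.

**Proposition 3.2.** *Let $P_0\in\mathcal P$ be a Gaussian design and $\delta>0$. There is $C<\infty$ such that, for all small $\varepsilon>0$ and all $P\in\mathcal P$ with $d(P,P_0)\le\varepsilon$,*
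$$\sup_{\mathcal C}|g_P-g_0|\le C\begin{cases}\varepsilon^{2\alpha/(2\alpha+1)}&\text{(logit)},\\ \varepsilon^{2\alpha/(2\alpha+1)}+\varepsilon^{2\kappa-\delta}&\text{(probit)},\\ \log\log(1/\varepsilon)/\sqrt{\log(1/\varepsilon)}&\text{(linear)}.\end{cases}$$

**Theorem 3.3.** *Under every $P\in\mathcal P$, the band $\widehat C_n$ covers $g_P$ on all of $\mathcal C$ on an event of probability at least $1-1/n$. Let $P_0\in\mathcal P$ be a Gaussian design and $\delta>0$. Under any sequence $P_n\in\mathcal P$ with $n\chi^2(P_n,P_0)=O(1)$, and in particular under $P_0$, the maximal width of the band is*
$$\begin{cases}O_p\big((\log n/n)^{\alpha/(2\alpha+1)}\big)&\text{(logit)},\\ O_p\big((\log n/n)^{\alpha/(2\alpha+1)}+n^{-\kappa+\delta}\big)&\text{(probit)},\\ O_p\big(\log\log n/\sqrt{\log n}\big)&\text{(linear)}.\end{cases}$$

The midpoint of the band thus converges at these rates under both laws of Theorem 3.1. Parts (a) and (b) of that theorem are therefore both sharp, up to the gaps listed in the introduction.

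## 4 The Probit Exponent

Only orders $l>\gamma^2/\beta^2$ contribute to (3.1), and each contributes less than $1/(2l)$. This has three consequences.

- If $\gamma\ge\beta$, then $\kappa<1/4<\alpha/(2\alpha+1)$. The complete-data rate fails for every $\alpha\ge1$.
- We always have $\kappa<\beta^2/(2\gamma^2)$. For fixed $\beta$, the exponent tends to zero as $\gamma\to\infty$.
- The maximizing order is unbounded as $\gamma/\beta$ grows, so the formula has infinitely many regimes.

In the opposite direction, $\sigma_0\to0$ as $\gamma\to0$, while $\sigma_1$ stays bounded away from zero. Hence $\kappa\to1/2$. The complete-data exponent is recovered when the instrument is sufficiently weak for the covariate.

The table below evaluates (3.1) at the two correlations used in BH's simulations. Here $\rho_X=\gamma/\sqrt{1+\gamma^2}$ is the correlation of $W$ with $X^*$, and $\rho_Y=\beta/\sqrt{1+\beta^2}$ is its correlation with the latent probit variable.

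| $\rho_Y$ | $\rho_X$ | Maximizing $l$ | $\kappa$ |
|---|---|---|---|
| 0.6 | 0.2 | 1 | 0.363 |
| 0.6 | 0.6 | 2 | 0.106 |
| 0.2 | 0.2 | 2 | 0.067 |
| 0.2 | 0.6 | 28 | 0.008 |

## 5 Conclusion

Under exclusion and conditional independence, one instrument can identify the fractional probability weight when outcome and covariate are both selectively missing. In the Gaussian designs studied here, the complete-data exponent survives for a logit first stage. For a probit first stage it survives exactly when $\kappa\ge\alpha/(2\alpha+1)$. For a linear first stage no polynomial rate is possible. The subpolynomial factor in the probit case and the treatment of non-Gaussian covariates remain open.

## Appendix A: Proofs

**Notation.** Constants $c,C>0$ may change between occurrences and depend only on $P_0,\alpha,M,\mathcal C,\delta$. Let $\nu$ be the standard normal density and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\nu)$. For bounded $b$, the function $Tb(w)=\int b(x)\nu(x-\gamma w)\,dx$ is entire, and
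$$|Tb(u+iv)|\le\|b\|_\infty e^{\gamma^2v^2/2}. \tag{A.1}$$
We have $B=Tb$. In the binary designs we write $m(w)=\Psi(\beta_0+\beta w)$ with $\Psi\in\{\Lambda,\Phi\}$. The Hermite functions $\zeta_j$ and the orthonormal basis $(e_j)$ are defined in Appendix B.

In the linear design, $A$ obeys (A.1) with $(a,\beta)$ in place of $(b,\gamma)$. For Lipschitz $a$, Stein's identity and $\mathbb E_0[a'(Y^*)|W]=A'(W)/\beta$ give
$$g_a(x)-g_0(x)=\frac{\operatorname{Var}_0(Y^*|X^*)}{\beta}\,\frac{\mathbb E_0[A'(W)|X^*=x]}{\mathbb E_0[A(W)|X^*=x]}. \tag{A.2}$$

### Proof of Lemma 2.1

The three modified probabilities sum to at most $(1-q)/h\le1$, so the law is well defined. A density of product form preserves Assumption 2. It multiplies $p_0(y|w)$ by $a(y)/A(w)$, and the conditional law of $Y^*$ given $X^*$ by $a/\mathbb E_0[a|X^*]$. This gives $g_a$.

On the three modified patterns $h$ cancels, so the law of $O$ is unchanged there. On the pattern $(0,0)$ only $W$ is observed. The new law of $W$ has density $AB/Z$ relative to the old one. The subdensity of this pattern therefore moves by $AB/Z-1$, from a value of at least $q$. The last two claims follow. ∎

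### Proof of Theorem 2.2

Equality of the complete-case measures shows that $(Y^*,X^*,W)$ has density $h=\varphi_0/\varphi$ under $P$ relative to $P_0$. Equality of the laws of $W$ gives $\mathbb E_0[h|W]=1$.

By Assumption 2, the measure $h(y,x)P_0(dy|w)P_0(dx|w)$ is a product measure for almost every $w$. Choose such a $w$ at which the conditional laws under $P_0$ are equivalent to the marginals. Then $h=ab$ almost everywhere, where $a$ and $b$ are the two marginal densities. They inherit the bounds on $h$. Hence $AB=1$ and $g_P=g_a$.

Finally, $P(D^X=1,X^*\in dx)$ is observable, while the law of $X^*$ is multiplied by $b(x)\mathbb E_0[a|X^*=x]$. So $P(D^X=1|X^*=x)$ is divided by this factor, which gives the formula for $\omega_P$. ∎

### Proof of Corollary 2.3

We show that $AB=1$ forces $a$ to be constant. Since $B$ is entire and $A$ is meromorphic, the identity extends to $\mathbb C$, and $A$ has no zeros.

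In the binary designs, rescale so that $a(y)=1+ty$ with $t>-1$, and suppose $t\ne0$. For the logit link, $A=1+tm$ vanishes where $e^{\beta_0+\beta w}=-1/(1+t)$, a contradiction. For the probit link, consider
$$S_t(z)=\frac{1+t\Phi(z)}{2+t},\qquad\text{which satisfies}\qquad S_t(-z)=1-S_t(z). \tag{A.3}$$
This nonconstant entire function omits $0$, and hence also $1$. That contradicts Picard's theorem.

In the linear design, $\log A$ is entire with real part at most $C(1+|w|^2)$, so it is a polynomial. It is bounded on $\mathbb R$, hence constant. Gaussian convolution is injective on bounded functions, so $a$ is constant. ∎

### Proof of Theorem 3.1

If $n\chi^2\le\delta^2$, the total variation distance between the two laws of the sample is at most $\frac12(e^{\delta^2}-1)^{1/2}\le\delta$. Claims (a) and (b) then follow from the separation. We give three constructions. In the probit design we use whichever of the first two gives the larger separation.

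**Step 1: The complete-data term.** In a binary design, let $k=n^{-1/(2\alpha+1)}$ and $u(x)=c\,k^\alpha K((x-x_0)/k)$. Here $K\ge0$ is smooth and compactly supported, with $K(0)=1$. Let $P_n$ have density proportional to $1+u(X^*)m(W)$ relative to $P_0$. This preserves Assumption 2, the response mechanism and $p_0(y|w)$. We have $\chi^2\le Cc^2/n$ and
$$g_{P_n}(x)-g_0(x)=\frac{u(x)\operatorname{Var}_0(m(W)|X^*=x)}{1+u(x)g_0(x)}.$$
This difference has Hölder norm at most $Cc$ on $\mathcal C$ and is of order $k^\alpha$ at $x_0$. A small $c$ gives the claim.

**Step 2: The probit term.** Put $\varepsilon=n^{-1/2}$, $t=\varepsilon^{2\kappa+2\delta}$ and $N=\lceil\log\varepsilon/\log\sigma_0\rceil$. Then $\sigma_0^N\asymp\varepsilon$. Definition (3.1) gives $\sigma_l^N\le\varepsilon^{1-2l\kappa}$, so
$$t^l\sigma_l^N\le\varepsilon^{1+2\delta}\qquad(l\ge1).$$
Fix an integer $k\ge1/\kappa$. Let $F=\sum_{l=1}^k(-tm)^l$ and $f_j=\langle F,e_j\rangle$. Then $|(1+tm)(1+F)-1|\le t^{k+1}\le\varepsilon^2$. Lemma B.1(ii) and $\sigma_0\le\sigma_l<1$ yield
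$$\max_{j\le N}|f_j|\sigma_0^{-j}\le CN\varepsilon^{2\delta},\qquad \Big(\sum_{j>N}f_j^2\Big)^{1/2}\le CN\varepsilon^{1+2\delta}.$$
With $c_*$ from Lemma B.1(i), define
$$a(y)=1+ty,\qquad b(x)=1+c_*^{-1}\sum_{j\le N}f_j\sigma_0^{-j}\zeta_j\big(\sqrt{2/s}\,x\big).$$
Since $N=O(\log n)$, (B.1) shows that $b-1$ and each of its derivatives tend to zero uniformly. Moreover, $A=1+tm$ and $B=1+\sum_{j\le N}f_je_j$. Hence $\|AB-1\|_{L^2(\nu)}=o(\varepsilon)$ and $Z=1+o(\varepsilon)$.

By Lemma 2.1, $P_n=P_{a,b}$ satisfies $n\chi^2\to0$ and
$$g_{P_n}-g_0=\frac{t\,g_0(1-g_0)}{1+tg_0}\ge c\,n^{-\kappa-\delta}\quad\text{on }\mathcal C.$$
Each quantity bounded in Assumption 3 changes by $o(1)$, so $P_n\in\mathcal P$ for large $n$.

**Step 3: The linear design.** Let $K$ be the smallest integer with $K!\ge n$, and let $\vartheta=\min(\beta,\gamma)\sqrt{\log K/K}$. Then $K\asymp\log n/\log\log n$ and $\vartheta\asymp\log\log n/\sqrt{\log n}$. For a small constant $t\in(0,1)$, we realize
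$$A(w)=\sum_{j=0}^K\frac{(t\sin\vartheta w)^j}{j!},\qquad B(w)=\sum_{j=0}^K\frac{(-t\sin\vartheta w)^j}{j!},$$
which satisfy $|AB-1|\le C/n$.

The function $\sin^j(\vartheta w)$ is a combination of the $e^{ik\vartheta w}$, $|k|\le j$, with coefficients of total modulus one. Define $a$ by replacing each $e^{ik\vartheta w}$ in $A$ with
$$e^{k^2\vartheta^2/(2\beta^2)}\,e^{ik\vartheta(y-\beta_0)/\beta}.$$
Then $a$ is real and $\mathbb E_0[a(Y^*)|W]=A(W)$. Because $\log(ej)/j$ is decreasing, the first factor is at most $(ej)^{j/2}$ for $|k|\le j\le K$, $j\ge1$. For every $r\ge0$ it follows that
$$\|(a-1)^{(r)}\|_\infty\le\sum_{j\ge1}\frac{t^jj^r(ej)^{j/2}}{j!}\le C_r\,t.$$
Construct $b$ from $B$ in the same way.

For small $t$, Lemma 2.1 applies. The quantities in Assumption 3 change by $O(t)$, so $P_n=P_{a,b}\in\mathcal P$, and $\chi^2=O(n^{-2})$. Both $A$ and $A'/(t\vartheta)$ are uniformly bounded and tend to one locally uniformly. By (A.2), $g_{P_n}-g_0\ge c\vartheta$ on $\mathcal C$ for large $n$. ∎

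### Proof of Proposition 3.2 for the binary designs

Let $L=\log(1/\varepsilon)$. We write $U\preceq V$ for $U\le e^{C\sqrt L}V$, and note that $e^{C\sqrt L}=\varepsilon^{-o(1)}$. All bounds are uniform in $P$. The functions
$$h_y(x)=\varphi_0(y,x)/\varphi(y,x)$$
take values in $[1/M,M]$ and satisfy $\|h_y\|_\alpha\le C$.

For $R\in\mathcal R$ we have
$$|P(R)-P_0(R)|\le2\varepsilon\sqrt{P_0(R)}+\varepsilon^2. \tag{A.4}$$
Let $I,J$ be intervals of bounded length, and let $E=\{Y^*=y,X^*\in I,W\in J\}$. Let $\xi(x,w)$ be a product of a smooth function and Lipschitz functions of each variable. Write $\xi$ as its value at a corner of $I\times J$ plus integrals of its derivatives. Then Fubini's theorem and (A.4) give
$$\big|(\mathbb E_P-\mathbb E_0)[D\,\xi(X^*,W)1_E]\big|\le C\|\xi\|_*\big(\varepsilon\sqrt{P_0(E)}+\varepsilon^2\big). \tag{A.5}$$
Here $\|\xi\|_*$ is the largest supremum norm of $\xi,\partial_x\xi,\partial_w\xi,\partial_x\partial_w\xi$ on $I\times J$. If $\xi$ does not depend on $w$, we may take $J=\mathbb R$.

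Let $f_0(x,w)=\nu(w)\nu(x-\gamma w)$ and $\mu(x,w)=\Psi(-\beta|w|)f_0(x,w)$. Choose an integer $K=O(\sqrt L)$ with $P_0(|X^*|>K)\le\varepsilon^2$. In Steps 1 and 2, $k$ is an integer with $|k|\le K$, and $|w|\le2\sqrt L$. Near such points the logarithmic derivatives of $f_0$, $p_0$ and $p$ are $O(\sqrt L)$. On cells of bounded size these functions therefore vary by a factor of at most $e^{C\sqrt L}$. For the same reason, $\mu(k,w)\preceq p_0(y|w)f_0(k,w)$ for both values of $y$.

**Step 1: $h_1$ and $h_0$ are nearly proportional.** Let $I_k=[k-1,k+1]$, let $I\subset I_k$ be an interval, and let $J=[w,w+1]$. Apply (A.5) to
$$\xi(x,v)=\frac1{\varphi(y,x)\,p(y|v)\,f_0(x,v)}.$$
By Assumptions 1 and 2, the expectation under $P$ is
$$V(I)=\mathbb E_P\big[1\{X^*\in I,W\in J\}/f_0(X^*,W)\big],$$
which does not depend on $y$. Under $P_0$ it is $\rho_y\int_Ih_y$, where $\rho_y=\int_Jp_0(y|v)/p(y|v)\,dv$. We have $\|\xi\|_*\preceq\rho_y/(p_0(y|w)f_0(k,w))$ and $P_0(E)\preceq|I|\,p_0(y|w)f_0(k,w)$. Therefore
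$$\Big|\frac{V(I)}{\rho_y}-\int_Ih_y\Big|\preceq\eta\sqrt{|I|}+\eta^2,\qquad \eta=\frac{\varepsilon}{\sqrt{\mu(k,w)}}. \tag{A.6}$$

Define $1+t_k=\int_{I_k}h_1/\int_{I_k}h_0\in[M^{-2},M^2]$. We claim that
$$\Big|\int_I\big(h_1-(1+t_k)h_0\big)\Big|\preceq\eta\sqrt{|I|}. \tag{A.7}$$
This is trivial if $\eta\ge e^{-C'\sqrt L}$, for a large constant $C'$. Otherwise, (A.6) with $I=I_k$ shows that $\rho_0/\rho_1$ is bounded and that $|\rho_0/\rho_1-1-t_k|\preceq\eta$. Eliminating $V(I)$ from (A.6) then gives (A.7) with an extra term $\eta^2$. That term can be dropped, because the integral is also $O(|I|)$ and $\min(\eta^2,|I|)\le\eta\sqrt{|I|}$.

The function $\mu$ decreases along rays from the origin. For $k\ne0$, apply (A.7) at the points $(k',wk'/k)$, for all integers $k'$ between $0$ and $k$. Take for $I$ the overlaps of consecutive intervals $I_{k'}$. Summing $O(\sqrt L)$ differences gives $|t_k-t_0|\preceq\eta$. With $t=t_0$ and $r=h_1-(1+t)h_0$, we obtain
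$$\Big|\int_Ir\Big|\preceq\varepsilon\sqrt{|I|/\mu(k,w)}\qquad(I\subset I_k). \tag{A.8}$$
For $w=0$ and bounded $k$, every factor $e^{C\sqrt L}$ in this step can be replaced by a constant. Hence also
$$\Big|\int_Ir\Big|\le C\varepsilon\sqrt{|I|}\qquad(I\subset\mathcal C). \tag{A.9}$$

**Step 2: Equation (1.1) nearly holds.** Set $b=h_0$ on $(-\infty,0)$ and $b=h_1/(1+t)$ on $[0,\infty)$. We show that, for every interval $J\subset[w,w+1]$,
$$\Big|\int_J\big((1+tm)\,Tb-1\big)\nu\Big|\preceq\varepsilon\sqrt{\nu(w)}. \tag{A.10}$$
Note that $\varepsilon^2\le C\varepsilon\sqrt{\nu(w)}$.

Assumption 1 gives $P(W\in J)=\mathbb E_P[D1_J(W)/\varphi]$. We replace $P$ by $P_0$ on both sides. On the left we use (A.4). On the right we use (A.5) on the cells $[k,k+1)\times J$ with $-K\le k<K$. By (A.4), the remaining region contributes $O(\varepsilon^2)$ under both laws. Thus
$$\big|\mathbb E_0[(h_{Y^*}(X^*)-1)1_J(W)]\big|\preceq\varepsilon\sqrt{\nu(w)}.$$

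It remains to replace $h_y(x)$ by $(1+ty)b(x)$. For $x\ge0$, the difference vanishes if $y=1$ and equals $-r/(1+t)$ if $y=0$. Let $k\ge0$ and $w^+=\max(w,0)$. Integrate by parts in $x$ and use (A.8) at $(k,w^+)$. The contribution of $[k,k+1)\times J$ is then, in absolute value,
$$\preceq\Psi(-\beta w)f_0(k,w)\,\frac{\varepsilon}{\sqrt{\mu(k,w^+)}}.$$
We have $\Psi(-\beta w)f_0(k,w)\le2\mu(k,w^+)$. This is immediate for $w\ge0$, and for $w<0$ it follows from $f_0(k,w)\le f_0(k,0)$. The last display is therefore at most $\varepsilon\sqrt{2f_0(k,w)}\le\varepsilon\sqrt{\nu(w)}$.

Cells with $x<0$ are treated symmetrically, and the tails contribute $O(\varepsilon^2)$. Since $\mathbb E_0[(1+tY^*)b(X^*)|W]=(1+tm)Tb$, this proves (A.10).

**Step 3: The coefficients of $F_t=1/(1+tm)$.** Since $1+t\in[M^{-2},M^2]$, the function $F_t$ and each of its derivatives are bounded on $\mathbb R$, uniformly in $t$. By (B.1),
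$$|e_j|\sqrt\nu\le C,\qquad |e_j'(w)|\sqrt{\nu(w)}\le C(\sqrt{j+1}+|w|).$$
Integrate (A.10) by parts against $F_te_j$, on unit intervals covering $|w|\le2\sqrt L$. The rest of the line contributes $O(\varepsilon)$. This gives $|\langle Tb-F_t,e_j\rangle|\preceq\varepsilon\sqrt{j+1}$. With $N=\lceil\log\varepsilon/\log\sigma_0\rceil$, Lemma B.1(ii) now yields
$$|\langle F_t,e_j\rangle|\preceq\varepsilon\sqrt j\qquad(j\ge N). \tag{A.11}$$

The functions $F_t\sqrt\nu$ form a bounded subset of the Schwartz space. Hence $\langle F_t,e_j\rangle$ decays faster than any power of $j$, uniformly in $t$. We use this decay for $j>\varepsilon^{-\delta'}$ and (A.11) for smaller $j$, where $\delta'>0$ is arbitrary. It follows that $\sum_{j\ge N}|\langle F_t,e_j\rangle|\le\varepsilon^{1-o(1)}$. The entire function $G=\sum_{j<N}\langle F_t,e_j\rangle e_j$ therefore satisfies
$$|F_t-G|\sqrt\nu\le\varepsilon^{1-o(1)}\ \text{ on }\mathbb R,\qquad |G(z)|\le\varepsilon^{-C}\ \text{ for }|z|\le\sqrt L. \tag{A.12}$$
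The second bound uses (B.1) and $N=O(L)$.

**Step 4: The logit link.** Consider the entire function
$$\Gamma(z)=\big(1+(1+t)e^{\beta_0+\beta z}\big)G(z)-\big(1+e^{\beta_0+\beta z}\big).$$
On $\mathbb R$ it equals $(1+(1+t)e^{\beta_0+\beta z})(G-F_t)$. By (A.12), $|\Gamma|\le\varepsilon^{-C}$ on the disc $|z|\le L^{1/4}$, and $|\Gamma|\le\varepsilon^{1-o(1)}$ on its real diameter. The point $z_*=(i\pi-\log(1+t)-\beta_0)/\beta$ stays bounded, and $\Gamma(z_*)=-t/(1+t)$. Lemma B.2 with $\theta=O(L^{-1/4})$ gives $|t|\le\varepsilon^{1-o(1)}$.

**Step 5: The probit link.** We first show that $t$ is polynomially small. Let $\Gamma=(1+tm)G-1$. By (A.12) and (B.2), $|\Gamma|\le\varepsilon^{-C}$ on the disc $|z|\le\sqrt L$, and $|\Gamma|\le\varepsilon^{1/2}$ on its real diameter. Lemma B.2 gives $|\Gamma|<1$ on $|z|\le c\sqrt L$, so $1+tm$ has no zero there.

The function $S_t$ in (A.3) therefore omits $0$ and $1$ on a disc $|z|\le c'\sqrt L$, and $S_t(0)=1/2$. By Schottky's theorem, such a function is bounded by an absolute constant on the disc of half the radius. Since $|\Phi(iv)|\ge e^{v^2/4}$ for large $v$, we conclude that $|t|\le\varepsilon^{c''}$ for some $c''>0$.

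Now suppose that $|t|>\varepsilon^{2\kappa-\delta}$ along a sequence of laws with $\varepsilon\to0$. Along a subsequence, $|t|=\varepsilon^{\tau+o(1)}$ with $0<\tau<2\kappa$. Fix an integer $k\ge2/\tau$. Then, uniformly on $\mathbb R$,
$$F_t=\sum_{l=0}^k(-tm)^l+O(\varepsilon).$$
Define the affine functions
$$Q_l(\rho)=l\tau+\rho\,\frac{\log\sigma_l}{\log\sigma_0}.$$
Because $\tau<2\kappa$, a maximizer $l$ in (3.1) has $Q_l(1)<1$, and in particular $l\le k$. The functions $Q_0,\dots,Q_k$ have distinct intercepts, so any two agree at one point at most. We can therefore choose $\rho>1$ such that $\min_{l\le k}Q_l(\rho)$ is below one and is attained at a unique index $l_*$. This index has $\sigma_{l_*}>\sigma_0$, that is, $l_*\beta^2>\gamma^2$.

By Lemma B.1(iii), there are integers $j\sim\rho N$ with
$$|t^{l_*}\langle m^{l_*},e_j\rangle|\ge\varepsilon^{Q_{l_*}(\rho)+o(1)}.$$
By Lemma B.1(ii), each other term $|t^l\langle m^l,e_j\rangle|$ is at most $\varepsilon^{Q_l(\rho)+o(1)}$, which is of smaller order. Hence $|\langle F_t,e_j\rangle|\ge\varepsilon^{Q_{l_*}(\rho)+o(1)}$. This contradicts (A.11), since $Q_{l_*}(\rho)<1$ and $N\le j=O(L)$. Thus $|t|\le\varepsilon^{2\kappa-\delta}$ for small $\varepsilon$.

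**Step 6: From $t$ to $g$.** For every interval $I\subset\mathcal C$,
$$\mathbb E_P\big[D\,(Y^*-g_P(X^*))\,1_I(X^*)/\varphi\big]=0.$$
Let $f_X$ be the density of $X^*$ under $P_0$. Under $P_0$ the same random variable has mean $\int_Iuf_X$, where
$$u=h_0(g_0-g_P)+(h_1-h_0)g_0(1-g_P).$$
By (A.5), $|\int_Iuf_X|\le C\varepsilon\sqrt{|I|}$, the term $\varepsilon^2$ being absorbed as in Step 1. Apply Lemma B.3 to $uf_X$, and also to $r$ by means of (A.9). Both $u$ and $r$ are then $O(\varepsilon^{2\alpha/(2\alpha+1)})$ on $\mathcal C$. Since $h_1-h_0=r+th_0$,
$$\sup_{\mathcal C}|g_P-g_0|\le C\big(\varepsilon^{2\alpha/(2\alpha+1)}+|t|\big).$$
Steps 4 and 5 complete the proof. ∎

### Proof of Proposition 3.2 for the linear design

Again $L=\log(1/\varepsilon)$. The function $h=\varphi_0/\varphi$ is Lipschitz with values in $[1/M,M]$. We identify a set $Q\subset\mathbb R^3$ with the event $\{(Y^*,X^*,W)\in Q\}$.

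**Step 1: Approximate factorization.** Let $\Delta=\varepsilon^{1/4}$. Choose a multiple $R$ of $\Delta$ with $R\sim c_1\sqrt L$. Here $c_1>0$ is so small that the $P_0$-density of $(Y^*,X^*,W)$ exceeds $\varepsilon^{1/4}$ on $[-2R,2R]^3$.

Every cube $Q=H\times I\times J$ of side $\Delta$ in this box has $P_0(D=1,Q)\ge\varepsilon/M$. By (A.4) and the Lipschitz property of $\varphi$ and $\varphi_0$, for any $(y,x,w)\in Q$,
$$P(Q)=h(y,x)P_0(Q)\,(1+O(\Delta)). \tag{A.13}$$
Assumptions 2 and 3(ii) also give
$$P(Q)=\Delta\,p(y|w)\,P(X^*\in I,W\in J)\,\big(1+O(\Delta\sqrt L)\big),$$
and likewise for $P_0$.

Take $Q=[y,y+\Delta)\times[x,x+\Delta)\times[0,\Delta)$. It follows that, on $[-R,R]^2$, $h$ is a function of $y$ times a function of $x$, up to a factor $1+O(\varepsilon^{1/5})$. Put $a(y)=h(y,0)/h(0,0)$ and $b(x)=h(0,x)$. These functions are Lipschitz and bounded away from zero and infinity, and
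$$h=ab+O(\varepsilon^{1/5})\quad\text{on }[-R,R]^2. \tag{A.14}$$

**Step 2: Summing over cubes.** By (A.4) and $\varphi\ge1/M$, every rectangle $Q$, bounded or not, satisfies
$$P(Q)\le2M\big(P_0(Q)+\varepsilon^2\big). \tag{A.15}$$
Let $J=[w,w+\Delta)$ with $|w|\le c_2\sqrt L$. For small $c_2$, the conditional $P_0$-probability of $(Y^*,X^*)\notin[-R,R)^2$ given $W\in J$ is $O(\varepsilon^c)$. Also $P_0(W\in J)\ge\varepsilon$. Sum (A.13) over the cubes in $[-R,R)^2\times J$, and use (A.14) and (A.15). This gives
$$\frac{P(W\in J)}{P_0(W\in J)}=\mathbb E_0[A(W)B(W)\,|\,W\in J]+O(\varepsilon^c).$$
The left side is $1+O(\varepsilon^{1/2})$ by (A.4), and $AB$ is Lipschitz. Hence
$$|A(w)B(w)-1|\le C\varepsilon^c\qquad(|w|\le c_2\sqrt L). \tag{A.16}$$

Similarly, for intervals $I\subset\mathcal C$ and $i\in\{0,1\}$,
$$\mathbb E_P[(Y^*)^i1_I(X^*)]=\mathbb E_0[(Y^*)^ia(Y^*)b(X^*)1_I(X^*)]+O(\varepsilon^c).$$
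To see this, sum over the cubes in $[-R,R)^3$. Cubes that meet an endpoint of $I$ contribute $O(\Delta\sqrt L)$. The complement of the box is handled by (A.15), the Cauchy–Schwarz inequality and $\mathbb E_P[(Y^*)^2]\le M$.

Now take $|I|=\varepsilon^{c/2}$ and divide the two identities. Since $g_P$ and $g_a$ are Lipschitz on $\mathcal C$, we obtain $\sup_{\mathcal C}|g_P-g_a|=O(\varepsilon^{c/2})$.

**Step 3: The derivative of $A$.** By (A.1), (A.16) and Lemma B.2, $|AB-1|\le1/2$ on a complex disc $|z|\le R_1=c_3\sqrt L$. On this disc $\log A$ is analytic, has real part at most $CL$, and is bounded at the origin. The Borel–Carathéodory inequality gives $|\log A|\le CL$ on $|z|\le R_1/2$.

Let $\Pi$ be the Taylor polynomial of $\log A$ of degree $k=\lceil\log_2L\rceil$. Cauchy's estimates give $|\log A-\Pi|\le C$ on $|z|\le R_1/4$, and then $|(\log A-\Pi)'|\le C/R_1$ on $|z|\le R_1/8$.

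Since $\log A$ is bounded on the real line, $|\Pi|\le C$ on $[-R_1/4,R_1/4]$. Bernstein's inequality for polynomials gives $|\Pi'|\le Ck/R_1$ on $[-R_1/8,R_1/8]$. Thus $|A'|\le C\log L/\sqrt L$ on that interval.

Outside the interval $A'$ is bounded, and $P_0(|W|>R_1/8\,|\,X^*=x)=O(\varepsilon^c)$ uniformly on $\mathcal C$. Formula (A.2) completes the proof. ∎

### Proof of Theorem 3.3

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter coefficient $S$, each of
$$\sup_R\frac{P(R)-\mathbb P_n(R)}{\sqrt{P(R)}}\qquad\text{and}\qquad\sup_R\frac{\mathbb P_n(R)-P(R)}{\sqrt{\mathbb P_n(R)}}$$
exceeds $\eta$ with probability at most $4S(2n)e^{-n\eta^2/4}$.

For $\mathcal R$ we have $S(2n)\le2(2n)^6$. Also $|\sqrt u-\sqrt v|\le|u-v|/\sqrt{\max(u,v)}$. Hence $d(P,\mathbb P_n)>\varepsilon_n$ has $P$-probability at most $1/n$, which proves coverage.

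On the event $d(P_0,\mathbb P_n)\le\varepsilon_n$, every law that enters the band is within $2\varepsilon_n$ of $P_0$. Proposition 3.2 then gives the stated widths. By the Cauchy–Schwarz inequality, the complement of this event has $P_n$-probability at most $(e^{n\chi^2(P_n,P_0)}/n)^{1/2}$, which tends to zero. ∎

## Appendix B: Technical Lemmas

Define the normalized Hermite polynomials by $\sum_jH_j(x)z^j/\sqrt{j!}=e^{xz-z^2/2}$, and put
$$\zeta_j(x)=H_j(x)e^{-x^2/4},\qquad e_j(w)=s^{1/4}\zeta_j(\sqrt s\,w)\,e^{w^2/4}.$$
The $e_j$ form an orthonormal basis of $L^2(\nu)$. The Hermite functions are uniformly bounded on $\mathbb R$ and satisfy $2\zeta_j'=\sqrt j\,\zeta_{j-1}-\sqrt{j+1}\,\zeta_{j+1}$. Together with Cauchy's estimate for the generating function, this gives
$$\|\zeta_j^{(r)}\|_\infty\le C_r(j+1)^{r/2}\quad(r\ge0),\qquad |e_j(z)|\le Ce^{j+C|z|^2}\quad(z\in\mathbb C). \tag{B.1}$$

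From $\Phi(u+iv)=\Phi(u)+i\int_0^v\nu(u+i\tau)\,d\tau$ we also obtain
$$|\Phi(u+iv)|\le\frac{Ce^{v^2/2}}{1+|v|},\qquad \frac{v\,\Phi(u+iv)}{\nu(u+iv)}\to i\quad\text{as }v\to\infty\text{ with }u\text{ fixed}. \tag{B.2}$$

Part (i) of the next lemma is the classical diagonalization of a Gaussian kernel under a Gaussian weight; see Zhu, Williams, Rohwer and Morciniec (1998). The function $\mathcal G$ in the proof is a Bargmann transform.

**Lemma B.1.**

*(i) $T[\zeta_j(\sqrt{2/s}\,\cdot)]=c_*\sigma_0^je_j$ for a constant $c_*>0$.*

*(ii) For bounded $b$, $|\langle Tb,e_j\rangle|\le C\|b\|_\infty(j+1)^{1/4}\sigma_0^j$. In the probit design, $|\langle m^l,e_j\rangle|\le C_l(j+1)^{1/4}\sigma_l^j$ for every $l\ge0$.*

*(iii) In the probit design, let $l\beta^2>\gamma^2$. For every sufficiently large real $N$ there is an integer $j$ with $|j-N|\le N^{2/3}$ and $|\langle m^l,e_j\rangle|\ge N^{-l-1}\sigma_l^j$.*

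*Proof.* (i) A Gaussian integral shows that $T$ maps $\exp(-x^2/(2s)+\sqrt{2/s}\,xz-z^2/2)$ to
$$(1+1/s)^{-1/2}\exp\big(-(s-1)w^2/4+\sqrt s\,w\,\sigma_0z-\sigma_0^2z^2/2\big).$$
Comparing powers of $z$ gives the claim.

(ii) Let $F$ be entire with $|F(u+iv)|\le Ke^{\lambda_lv^2/2}$. By (A.1) and (B.2), this covers $Tb$ with $l=0$, and it covers $m^l$. Put $\bar s=(1+s)/2$. Then
$$\mathcal G(z):=\sum_j\langle F,e_j\rangle\frac{z^j}{\sqrt{j!}}=\frac{s^{1/4}}{\sqrt{2\pi}}\,e^{-z^2/2}\int_{\mathbb R}F(w)\,e^{-\bar sw^2/2+\sqrt s\,zw}\,dw.$$
For $z=x+iy$, move the contour to $\operatorname{Im}w=v:=\sqrt s\,y/(\bar s+\lambda_l)$. Since $s/\bar s-1=\sigma_0^2$ and $1-s/(\bar s+\lambda_l)=\sigma_l^2$, we obtain
$$|\mathcal G(z)|\le CKe^{(\sigma_0^2x^2+\sigma_l^2y^2)/2}\le CKe^{\sigma_l^2|z|^2/2}.$$
Cauchy's estimate on $|z|=\sqrt j/\sigma_l$ and Stirling's formula give the claim.

(iii) Take $F=m^l$, so that $\lambda_l=l\beta^2$, and let $z=iy$ with $y\to\infty$. On the same contour $w=u+iv$,
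$$\nu(\beta_0+\beta w)^l\,e^{-\bar sw^2/2+i\sqrt s\,yw}=\nu(\beta_0)^l\,e^{-l\beta_0\beta w}\,e^{-(\bar s+\lambda_l)(u^2+v^2)/2}.$$
Multiply the integrand in $\mathcal G(iy)$ by $v^le^{(\bar s+\lambda_l)v^2/2+il\beta_0\beta v}$. By (B.2), the product is dominated by $C_le^{-\bar su^2/2}$ and converges pointwise to
$$(i/\beta)^l\,\nu(\beta_0)^l\,e^{-l\beta_0\beta u-(\bar s+\lambda_l)u^2/2}.$$
This limit has a nonzero integral. Hence $|\mathcal G(iy)|\ge c_ly^{-l}e^{\sigma_l^2y^2/2}$ for large $y$.

With $y=\sqrt N/\sigma_l$, it follows that
$$\sum_j\frac{|\langle m^l,e_j\rangle|}{\sigma_l^j}\Big(e^{-N}\frac{N^j}{j!}\Big)^{1/2}\ge c_lN^{-l/2}.$$
By (ii) and the Chernoff bound for the Poisson law, the terms with $|j-N|>N^{2/3}$ contribute $O(e^{-cN^{1/3}})$. At most $3N^{2/3}$ terms remain, and their Poisson weights are at most one. One of them satisfies the claim. ∎

**Lemma B.2.** *Let $\Gamma$ be analytic on $|z|\le R$ with $|\Gamma|\le K$, and let $|\Gamma|\le\eta$ on $[-R,R]$, where $\eta\le1\le K$. Then $|\Gamma(z)|\le\eta^{1-2\theta}K^{2\theta}$ whenever $|z|\le\theta R$ and $\theta\le1/2$.*

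*Proof.* In the upper half disc, the harmonic measure of the arc at $z$ is $\frac2\pi\arg\frac{R+z}{R-z}$. For $|z|\le\theta R$ this is at most $\frac4\pi\arctan\theta\le2\theta$. Apply the maximum principle to the subharmonic function $\log|\Gamma|$, and argue likewise in the lower half disc. ∎

**Lemma B.3.** *Suppose $\|u\|_\alpha\le C$ on $\mathcal C$ and $|\int_Iu|\le C\varepsilon\sqrt{|I|}$ for all intervals $I\subset\mathcal C$. Then $\sup_{\mathcal C}|u|\le C'\varepsilon^{2\alpha/(2\alpha+1)}$ for small $\varepsilon$.*

*Proof.* On an interval $J\subset\mathcal C$ of length $k$, the function $u$ is within $O(k^\alpha)$ of a polynomial $\Pi$ of degree at most $\underline\alpha$. By scaling and equivalence of norms in finite dimension, $\sup_J|\Pi|$ is at most a constant times $k^{-1}\sup_{I\subset J}|\int_I\Pi|$. Hence $\sup_J|u|=O(k^\alpha+\varepsilon k^{-1/2})$. Choose $k=\varepsilon^{2/(2\alpha+1)}$. ∎
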